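# Accelerated Stein Variational Gradient Flow without Linearization: Sharp Rates and Optimal Damping for Bilinear Kernels and Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated Stein variational gradient descent (ASVGD) is a deterministic particle method with momentum. For the kernel $x^TAy+1$, Stein and Li found the optimal damping of the linearized flow when the target is a centered Gaussian whose covariance commutes with $A$. We treat the nonlinear flow from an arbitrary Gaussian initialization, for every positive definite $A$ and every constant damping. For Gaussian targets, centered or not, we prove a non-asymptotic bound with the sharp exponent. We also obtain exponential convergence to the best Gaussian approximation of strongly log-concave targets, and of even log-concave targets from a centered start. In the centered setting the constants depend neither on the dimension nor on the target. The optimal damping is $\sqrt{8\lambda_{\min}(A)}$ for the class of centered Gaussians and $\sqrt{9\lambda_{\min}(A)/2}$ for the class of even log-concave targets. In discrete time, we prove global convergence with square-root dependence on the condition number. For centered Gaussian targets, multiples of the identity are optimal among all kernel matrices.

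## 1 Introduction

Many tasks in Bayesian inference require an approximation of a distribution $\pi\propto e^{-f}$ on $\mathbb R^d$. Stein variational gradient descent (SVGD) [10] moves particles along the gradient flow of the Kullback–Leibler (KL) divergence in a metric defined by a kernel. Wang and Li [15] added momentum to this flow, and Stein and Li [13] developed the resulting particle method, ASVGD.

With a bilinear kernel, Gaussians remain Gaussian. Liu, Ghosal, Balasubramanian and Pillai [11] used this to prove convergence rates for SVGD. For the accelerated flow with kernel $x^TAy+1$, the strongest result we know is [13, Thm. 5.2]. It assumes a target $\mathcal N(0,Q)$ with $AQ=QA$ and a centered initialization, and it concerns the linearization at equilibrium. In that setting it gives the damping $\sqrt{8\lambda_{\min}(A)}$, the kernel matrix $A=\theta I$, and a discrete contraction factor governed by $\sqrt{\kappa(Q)}$. The authors ask for the optimal damping without linearization and for an extension to log-concave targets.

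In this paper, we address both questions for the bilinear kernel. Theorem 3.1 gives global, non-asymptotic rates without commutativity, including for non-centered and non-Gaussian targets. Theorem 3.2 shows that the exponents are sharp and determines the optimal damping. Theorems 4.1 and 4.2 give the discrete-time results. The main difficulty is uniformity: the linearized flow oscillates at frequencies of order $\sqrt{\kappa(Q)}$, so a standard perturbation argument gives constants that deteriorate with $\kappa(Q)$.

The accelerated exponential rates in [15] require strong geodesic convexity, which fails here already for $d=1$. The results for Lie groups [8] and under a Polyak–Łojasiewicz inequality [7] are local. In Gaussian variational inference, Lai and Chen [9] prove rates for the Fisher–Rao flow in terms of an affine-invariant condition number. Park, Jang and Chen [12] obtain square-root complexity for a Euclidean proximal method, see Remark 4.1.

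Our proofs use several known ideas:

- the Lie-group form of momentum methods [14];
- convexity of the potential energy in a covariance factor [2, 3];
- monotonicity of a discrete Hamiltonian [6];
- the derivation of decay from an observability inequality [5];
- a cross term built from the optimal transport map [15];
- the Euclidean Lyapunov functions of Aujol, Dossal and Rondepierre [1], where the exponent $2\alpha/3$ and the corresponding damping already appear.

The new estimates are Propositions A.2–A.4, which are uniform in the dimension and the target.

**Outline.** Section 2 reduces the flow to an ODE. Section 3 treats continuous time and Section 4 discrete time. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\#$ for the pushforward. We set $\kappa(Q)=\lambda_{\max}(Q)/\lambda_{\min}(Q)$. The linear part of an affine map $U$ is $U'$, so that $U(x)=U'x+U(0)$. All Gaussians are nondegenerate. Throughout, $K(x,y)=x^TAy+1$ with $A\succ0$, and $a:=\lambda_{\min}(A)$.

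## 2 Accelerated Stein Gradient Flow with Generalized Bilinear Kernel

The accelerated Stein flow of $\mathrm{KL}(\cdot\mid\pi)$ with damping $\alpha>0$ is [13, Eq. (10)]

$$
\begin{cases}
\partial_t\rho_t+\nabla\cdot(\rho_tB_t)=0,\qquad B_t=\displaystyle\int K(\cdot,y)\nabla\Phi_t(y)\,d\rho_t(y),\\
\partial_t\Phi_t+\alpha\Phi_t+B_t\cdot\nabla\Phi_t+f+\log\rho_t=0,
\end{cases}\tag{1}
$$

with $\Phi_0=0$. We take $\rho_0=\mathcal N(\mu_0,\Sigma_0)$ and consider classical solutions for which $t\mapsto B_t$ is continuous.

**Assumption 2.1.** The potential $f$ is $C^1$, its gradient grows at most exponentially, and $e^{-f}$ is integrable. The function $f(x)-\frac12x^T\Lambda x$ is convex for a matrix $\Lambda\succeq0$, and we are in one of two cases:

- **(C)** $f$ is even and $\mu_0=0$. Here $\Lambda=0$ is allowed.
- **(N)** $\Lambda\succ0$, and $\mu_0$ is arbitrary.

For a Gaussian target, $\Lambda$ is always its inverse covariance. In case (C), we consider only centered Gaussians.

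Such an $f$ grows at least linearly. Hence $\mathrm{KL}(\mathcal N(\mu,\Sigma)\mid\pi)$, which is smooth in $(\mu,\Sigma)$, has compact sublevel sets. Let $\rho^*=\mathcal N(b,Q)$ be its minimizer, which is unique by (A.3) below, and set

$$\mathcal E(\rho):=\mathrm{KL}(\rho\mid\pi)-\mathrm{KL}(\rho^*\mid\pi).$$

Let $\mathcal A$ be the space of affine vector fields (linear ones in case (C)), with the reproducing kernel inner product

$$\langle U,V\rangle:=\operatorname{tr}(U'A^{-1}V'^T)+U(0)\cdot V(0)$$

and norm $\|\cdot\|$. We identify $U$ with the matrix $\begin{pmatrix}U'&U(0)\\0&0\end{pmatrix}$ and the map $x\mapsto x+U(x)$ with $I+U$. Composition of maps is then matrix multiplication, $(UV)(x)=U'V(x)$, and

$$\|U'\|_F\le\sqrt{\lambda_{\max}(A)}\,\|U\|,\qquad \|UV\|\le\|U'\|_{\rm op}\|V\|.\tag{2}$$

Define $G(\rho),N(B)\in\mathcal A$ by requiring, for all $U\in\mathcal A$,

$$\langle G(\rho),U\rangle=\int\nabla f\cdot U\,d\rho-\operatorname{tr}U',\qquad \langle N(B),U\rangle=\langle B,UB-BU\rangle.$$

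In particular $N(B)\perp B$. Explicitly,

$$
\begin{aligned}
G(\rho)(x)&=\int K(x,y)\nabla f(y)\,d\rho(y)-Ax,\\
N(B)(x)&=\big(B'A^{-1}B'^T+B(0)B(0)^T\big)Ax-B'^TB(x),
\end{aligned}
$$

so $-G$ is the SVGD direction. The fields that leave $\rho=\mathcal N(\mu,\Sigma)$ invariant form the subspace

$$\mathcal V_\rho:=\{J\in\mathcal A:\ J(\mu)=0,\ J'\Sigma+\Sigma J'^T=0\}.$$

**Lemma 2.1 (Reduction to affine fields).** The flow (1) has a unique global solution. It satisfies $\rho_t=\mathcal N(\mu_t,\Sigma_t)$, $B_0=0$, and

$$\dot\mu=B(\mu),\qquad\dot\Sigma=B'\Sigma+\Sigma B'^T,\qquad\dot B=-\alpha B+N(B)-G(\rho).\tag{3}$$

Moreover $B_t\perp\mathcal V_{\rho_t}$, and the Hamiltonian

$$H_t:=\mathcal E(\rho_t)+\tfrac12\|B_t\|^2$$

satisfies $\dot H=-\alpha\|B\|^2$.

*Proof.* See Appendix B.1. ∎

**Remark 2.1 (Finitely many particles).** For a Gaussian target, $G(\rho)$ depends only on the first two moments of $\rho$, as exploited in [11]. Suppose that particles with invertible empirical covariance are moved by $B$, with $G$ evaluated at their empirical measure. Their mean and covariance then solve (3) exactly. The same holds for the schemes of Section 4, so all bounds below apply to these empirical moments.

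## 3 Global Convergence of the Nonlinear Flow

Let $\Pi$ be the orthogonal projection of $\mathcal A$ onto $\mathcal V_{\rho^*}^\perp$. The fields with symmetric linear part form a complement of $\mathcal V_{\rho^*}$, because the Lyapunov equation is uniquely solvable. Define

$$\mathfrak q(U):=\operatorname{tr}(U'^2)+\int U^T\Lambda U\,d\rho^*,\qquad m:=\min\{\mathfrak q(U):U'=U'^T,\ \|\Pi U\|=1\}.$$

For a Gaussian target, $m$ is the smallest eigenvalue of the Hessian of $\mathcal E$ at $\pi$ in the Stein metric, see Appendix B.4.

**Lemma 3.1 (Bounds on $m$).**

1. In case (C), $m\ge a$.
2. In case (C) with a Gaussian target, $m\ge2a$. Equality holds if and only if some eigenvector $v$ of $Q$ satisfies $Av=av$, and in particular if $AQ=QA$.
3. In case (N), $1/m\le K(b,b)/a+\|\Lambda^{-1}\|_{\rm op}$.

*Proof.* See Appendix B.2. ∎

Our constants depend on a single number. Let $\Gamma\ge1$ satisfy

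$$\Gamma^{-1}\alpha^2I\preceq A\preceq\Gamma\alpha^2I,\qquad\text{and in case (N) also}\quad\alpha^2\big(|b|^2+\|\Lambda^{-1}\|_{\rm op}\big)\le\Gamma.\tag{4}$$

Such a number always exists, and in case (C) the condition does not involve the target. Put

$$r(\alpha,m):=\alpha-\sqrt{\max\{\alpha^2-4m,0\}}.$$

**Theorem 3.1 (Global non-asymptotic rates).** Under Assumption 2.1, there is a constant $C$ depending only on $\Gamma$ such that the following holds for all $t\ge0$, where $H_0=\mathcal E(\rho_0)$.

1. If the target is Gaussian, then
$$H_t\le CH_0e^{CH_0}\,(1+\alpha t)^2\,e^{-r(\alpha,m)t}.$$
2. For every target,
$$H_t\le CH_0e^{CH_0}\,e^{-\min\{r(\alpha,m),\,2\alpha/3\}\,t}.$$

*Proof.* See Appendix B.3. ∎

**Example 3.1.** Let $A=\theta I$ and $\alpha=\sqrt{8\theta}$. For all centered Gaussians $\rho_0$ and $\pi$, in every dimension,

$$\mathrm{KL}(\rho_t\mid\pi)\le CH_0e^{CH_0}(1+\sqrt\theta\,t)^2e^{-\sqrt{8\theta}\,t}$$

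with an absolute constant $C$. In case (N), take $A=\theta I$ with $\theta\le(|b|^2+\|\Lambda^{-1}\|_{\rm op})^{-1}$ and $\alpha=\sqrt{2\theta}$. Then $\Gamma=2$ is allowed and $r(\alpha,m)=\alpha$.

### 3.1 Optimal selection of the damping parameter

Fix $A$, $\alpha$ and a class of targets satisfying Assumption 2.1. The *exponent* of the class is the supremum of all $s$ for which $e^{st}H_t/H_0$ is bounded uniformly over $t\ge0$, the targets in the class, and the initializations with $0<H_0\le1$. In the last two rows below, initializations are centered.

**Theorem 3.2 (Optimal damping).** For every $d\ge1$ and $A\succ0$, the exponents of the nonlinear flow and their unique maximizers are as follows.

| Class of targets | Exponent | Optimal $\alpha$ | Optimal exponent |
|---|---|---|---|
| one Gaussian $\mathcal N(b,Q)$ | $r(\alpha,m)$ | $2\sqrt m$ | $2\sqrt m$ |
| all centered Gaussians | $r(\alpha,2a)$ | $\sqrt{8a}$ | $\sqrt{8a}$ |
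| all even log-concave targets | $\min\{r(\alpha,a),2\alpha/3\}$ | $\sqrt{9a/2}$ | $\sqrt{2a}$ |

In Theorem 3.1(1), the power of $1+\alpha t$ cannot be lowered at $\alpha=2\sqrt m$, and the dependence on $H_0$ cannot be subexponential.

*Proof.* See Appendix B.4. ∎

**Remark 3.1 (Comparison with the linearized analysis).** For centered Gaussians with $AQ=QA$, the first row gives the damping of [13, Thm. 5.2]. For generic non-commuting pairs, Lemma 3.1 shows that the optimal damping and the optimal exponent are both strictly larger.

## 4 Particle Algorithms

We discretize (3) in the manner of Nesterov. Each step applies two affine maps to the particles, the second being an SVGD step.

**Algorithm 1.** Given $\rho_0$ and $h>0$, set $B_0=0$ and iterate

$$
\begin{aligned}
P_k&=(1-\alpha h)B_k+hN(B_k),&\eta_k&=\big((I-hP_k)^{-1}\big)_\#\rho_k,\\
B_{k+1}&=P_k-hG(\eta_k),&\rho_{k+1}&=\big(I-h^2G(\eta_k)\big)_\#\eta_k.
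\end{aligned}
$$

Write $H_k=\mathcal E(\rho_k)+\frac12\|B_k\|^2$. A *restart* resets $B$ to zero and may change $h$.

**Theorem 4.1 (Global accelerated convergence).** In addition to Assumption 2.1, let $\nabla f$ be $\ell$-Lipschitz. Put $L=\ell\lambda_{\max}(A)\lambda_{\max}(Q)$ in case (C), and $L=\ell(\lambda_{\max}(A)\lambda_{\max}(Q)+1)$ in case (N). There are $c,C>0$ depending only on $\Gamma$ such that, for $h\le c/((1+H_0)\sqrt L)$, Algorithm 1 is well defined and

$$H_k\le CH_0e^{H_0}e^{-c\alpha hk}.$$

With one restart, it reaches $\mathcal E\le\varepsilon<1$ within $C\alpha^{-1}\sqrt L\,\big((1+H_0)^2+\log(1/\varepsilon)\big)$ iterations.

*Proof.* See Appendix B.5. ∎

**Remark 4.1.** In case (C) with $A=\theta I$ and $\alpha=\sqrt{8\theta}$, we have $8L/\alpha^2=\ell\lambda_{\max}(Q)$, which equals $\kappa(Q)$ for a Gaussian target. For $\lambda$-strongly convex $f$, the different algorithm of [12, Thm. 2.1] has complexity proportional to $\sqrt{\ell/\lambda}$, where $\ell/\lambda\ge\ell\lambda_{\max}(Q)$. Its dependence on the initial gap is logarithmic and thus better than ours. Both results use exact Gaussian expectations.

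### 4.1 Optimal selection of the kernel

For a sharp contraction factor we use the heavy-ball discretization, again with $B_0=0$:

$$\rho_{k+1}=(I+hB_k)_\#\rho_k,\qquad B_{k+1}=\beta B_k+hN(B_k)-hG(\rho_{k+1}).\tag{5}$$

For $\kappa\ge1$, put

$$\chi(\kappa):=\tfrac12(\kappa+\kappa^{-1}),\qquad\omega(\kappa):=\frac{\sqrt{\chi(\kappa)}-1}{\sqrt{\chi(\kappa)}+1}.$$

**Theorem 4.2 (Optimal kernel and contraction factor).** Let $\pi=\mathcal N(0,Q)$ and $\mu_0=0$.

1. For every $A\succ0$, $h>0$ and $\beta\in\mathbb R$, the linearization of (5) at $(\pi,0)$ has spectral radius at least $\omega(\kappa(Q))$. This value is attained with $A=\theta I$, for any $\theta>0$.
2. Let $\kappa\ge\max\{2,\kappa(Q)\}$, $\chi=\chi(\kappa)$ and $\omega=\omega(\kappa)$. Choose $A=\theta I$, $h=\sqrt{2/\theta}/(\sqrt\chi+1)$ and $\beta=\omega^2$. If $H_0\le c\kappa^{-3}$, the nonlinear scheme (5) satisfies
$$H_k\le C(1+k)^2\omega^{2k}H_0.$$
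3. With these parameters and any $\Sigma_0\succ0$, Algorithm 1 with $\alpha=\sqrt{8\theta}$ and one restart, followed by (5), reaches $\mathrm{KL}(\rho_k\mid\pi)\le\varepsilon\le e^{-1}$ within
$$\frac{\log(1/\varepsilon)}{2\log(1/\omega)}+C\sqrt\kappa\,\big((1+H_0)^2+\log\kappa+\log\log(1/\varepsilon)\big)$$
iterations.

Here $c,C>0$ are absolute constants.

*Proof.* See Appendix B.6. ∎

**Remark 4.2 (The order of the updates).** The step size and the factor $\omega$ are those of [13, Thm. 5.2], whose proof attributes them to the explicit Euler method. With that method, the multiplier of the stiffest mode has squared modulus $1-h\sqrt{8\theta}+2\theta\chi h^2$, which exceeds one once $\chi>1+\sqrt\chi$. We therefore use the semi-implicit order (5), which is also the order in [13, Algorithm 1]. Similarly, the continuous exponent $\sqrt{8\theta}$ belongs to the energy; the norm decays with half this exponent.

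## 5 Conclusion and Future Directions

We determined the exponent and the optimal constant damping of the nonlinear accelerated Stein flow with bilinear kernel, for Gaussian and for even log-concave targets. We also proved global accelerated convergence in discrete time.

For non-Gaussian targets, our results concern the mean-field dynamics, whose limit is the best Gaussian approximation. Finite-particle bounds for such targets are not covered, and neither are characteristic kernels. It would also be useful to obtain good numerical constants and to decide whether (5) needs a warm start.

## A Auxiliary Propositions

**Normalization.** Substitute $\tilde x=\alpha x$, $\tilde t=\alpha t$, $\tilde h=\alpha h$, $\tilde A=A/\alpha^2$ and $\tilde B(\tilde x)=B(x)$. This turns (3) and Algorithm 1 into the same dynamics with damping one. It preserves $H$ and $\Gamma$, and divides $m$ and $L$ by $\alpha^2$. In this appendix and in B.3 and B.5, we therefore assume

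$$\alpha=1,\qquad\Gamma^{-1}I\preceq A\preceq\Gamma I,\qquad|b|^2\le\Gamma,\qquad\Lambda\succeq\Gamma^{-1}I\ \text{ in case (N)}.$$

There, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\Gamma$. In particular, $\|U\|$ is comparable to $\|U'\|_F+|U(0)|$. By (2), $\|UV\|\le\sqrt\Gamma\|U\|\|V\|$ and $\|N(B)\|\le2\sqrt\Gamma\|B\|^2$.

Set $\psi(M):=\operatorname{tr}(M-I)-\log\det M$, also for positive scalars, and $r_0:=1/(2\sqrt\Gamma)$. The logarithmic series and $|\operatorname{tr}M^j|\le\|M\|_F^j$ for $j\ge2$ give

$$|\psi(I+U')|\le\|U'\|_F^2\le\Gamma\|U\|^2\qquad\text{if }\|U\|\le r_0.\tag{A.1}$$

**Proposition A.1 (Convexity).** For a Gaussian $\rho=\mathcal N(\mu,\Sigma)$ and $U\in\mathcal A$ with $\det(I+U')>0$,

$$\mathcal E((I+U)_\#\rho)\ge\mathcal E(\rho)+\langle G(\rho),U\rangle+\psi(I+U')+\tfrac12\int U^T\Lambda U\,d\rho.\tag{A.2}$$

Equality holds for Gaussian targets. If $\nabla f$ is $\ell$-Lipschitz, the reverse inequality holds with $\ell I$ in place of $\Lambda$. If $\sigma_i$ are the eigenvalues of $W^{1/2}$, where $W:=Q^{-1/2}\Sigma Q^{-1/2}$, then

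$$\mathcal E(\rho)\ge\sum_i\psi(\sigma_i)+c|\mu-b|^2.\tag{A.3}$$

*Proof.* The change of $\mathcal E$ equals $\int[f(x+U(x))-f(x)]\,d\rho-\log\det(I+U')$. Bounding the integrand by convexity or smoothness gives the claims about (A.2). For (A.3), apply (A.2) at $\rho^*$, where $G=0$, to the map $x\mapsto\mu+Q^{1/2}W^{1/2}Q^{-1/2}(x-b)$, and use Jensen's inequality in the last term. In case (C), $\mu=b=0$. ∎

Far from equilibrium, the optimal transport map to $\rho^*$ can be very large in the Stein norm. We obtain a better descent direction by truncating the small covariance eigenvalues. Write $\bar{\mathcal E}:=\min\{1,\mathcal E\}$.

**Proposition A.2 (A short descent direction).** For every Gaussian $\rho$ there is $U\in\mathcal A$ with

$$\|U\|^2\le C\bar{\mathcal E}(\rho),\qquad\mathcal E((I+\tau U)_\#\rho)\le\mathcal E(\rho)-\tau\bar{\mathcal E}(\rho)\quad\text{for }0\le\tau\le1.$$

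*Proof.* We may assume $\rho\ne\rho^*$. Let $\Delta=\int f\,d\rho-\int f\,d\rho^*$, so that $\mathcal E(\rho)=\Delta-\sum_i\log\sigma_i$. Obtain $\hat W$ from $W$ by replacing each $\sigma_i$ with $\hat\sigma_i=\max\{\sigma_i,e^{-2}\}$, and put $\hat\Sigma=Q^{1/2}\hat WQ^{1/2}\succeq\Sigma$. By (A.3),

$$\hat{\mathcal E}:=\Delta-\sum_i\log\hat\sigma_i\ge\sum_i(\sigma_i-1-\log\hat\sigma_i)+c|\mu-b|^2.$$

A truncated index contributes at least $1\ge\frac12\psi(e^{-2})$, and any other index contributes $\psi(\hat\sigma_i)$. If no index is truncated, then $\hat{\mathcal E}=\mathcal E(\rho)$. Hence

$$\hat{\mathcal E}\ge\bar{\mathcal E}(\rho),\qquad\hat{\mathcal E}\ge\tfrac12\sum_i\psi(\hat\sigma_i)+c|\mu-b|^2.$$

Let $M\succ0$ solve $MQM=\hat\Sigma$. The matrix $Q^{-1/2}MQ^{1/2}$ is similar to $M$ and has singular values $\hat\sigma_i$. Therefore $\det M=\prod_i\hat\sigma_i$, $\operatorname{tr}M\le\sum_i\hat\sigma_i$ and $M\succeq e^{-2}I$. Since $(x^{-1}-1)^2\le C\psi(x)$ for $x\ge e^{-2}$,

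$$\|M^{-1}-I\|_F^2\le C\psi(M)\le C\sum_i\psi(\hat\sigma_i)\le C\hat{\mathcal E}.$$

Put $T(x)=b+M^{-1}(x-\mu)$. Since $T(0)=(I-M^{-1})b-M^{-1}(\mu-b)$, we get $\|T-I\|^2\le C\hat{\mathcal E}$.

The Gaussian $T_\#\rho$ has mean $b$ and covariance $M^{-1}\Sigma M^{-1}\preceq Q$. Thus $\rho^*$ is its convolution with a centered, possibly degenerate, normal law, and Jensen's inequality gives $\int f\circ T\,d\rho\le\int f\,d\rho^*$. By convexity of $f$ and of $-\log\det$ on positive definite matrices,

$$\mathcal E\big((I+\tau(T-I))_\#\rho\big)\le\mathcal E(\rho)-\tau\Delta+\tau\log\det M=\mathcal E(\rho)-\tau\hat{\mathcal E}$$

for $0\le\tau\le1$. Take $U=(\bar{\mathcal E}(\rho)/\hat{\mathcal E})(T-I)$. ∎

**Proposition A.3 (Uniform decay).** Let $\hat L\ge(1+H_0)^2$ be such that

$$\mathcal E((I+U)_\#\rho)\le\mathcal E(\rho)+\langle G(\rho),U\rangle+\tfrac{\hat L}2\|U\|^2\quad\text{whenever }\mathcal E(\rho)\le2H_0,\ \|U\|\le r_0.\tag{A.4}$$

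If $h\le c\hat L^{-1/2}$, then Algorithm 1 is well defined and

$$H_ke^{H_k}\le Ce^{-ch(k-j)}H_je^{H_j}\qquad(k\ge j).\tag{A.5}$$

The flow satisfies, without any additional hypothesis,

$$H_te^{H_t}\le Ce^{-c(t-t_1)}H_{t_1}e^{H_{t_1}}\qquad(t\ge t_1).\tag{A.6}$$

*Proof.* **1. Dissipation.** Suppose inductively that $H_k\le H_0$, so that $\|B_k\|^2\le2H_0$. Since $N(B_k)\perp B_k$ and $h(1+H_0)\le c$, for small $c$ we have

$$\|P_k\|^2\le\big((1-h)^2+Ch^2H_0\big)\|B_k\|^2\le(1-\tfrac32h)\|B_k\|^2,\qquad 2h\|P_k\|\le r_0.$$

Thus $\tilde U=(I-hP_k)^{-1}-I$ exists and $\|\tilde U\|\le2h\|P_k\|$. Adding (A.4) for $\tilde U$ and $-\tilde U$ and using $\mathcal E\ge0$ gives

$$\mathcal E(\eta_k)\le2\mathcal E(\rho_k)+4\hat Lh^2\|P_k\|^2\le2H_0.$$

Write $G_k=G(\eta_k)$. If $h^2\|G_k\|>r_0$, then (A.4) with $U=-r_0G_k/\|G_k\|$ gives $0\le2H_0-r_0^2h^{-2}+\hat Lr_0^2/2$, which is false for small $c$. So (A.4) applies to $-h^2G_k$ and yields

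$$\mathcal E(\rho_{k+1})\le\mathcal E(\eta_k)-\tfrac{h^2}2\|G_k\|^2.\tag{A.7}$$

As $\rho_k=(I-hP_k)_\#\eta_k$, (A.1) and (A.2) give

$$\mathcal E(\eta_k)\le\mathcal E(\rho_k)+h\langle G_k,P_k\rangle+\Gamma h^2\|P_k\|^2.$$

On adding $\frac12\|B_{k+1}\|^2=\frac12\|P_k-hG_k\|^2$ to these two inequalities, all terms containing $G_k$ cancel:

$$H_{k+1}\le\mathcal E(\rho_k)+(\tfrac12+\Gamma h^2)\|P_k\|^2\le H_k-\tfrac h2\|B_k\|^2.\tag{A.8}$$

This closes the induction.

**2. Observability.** Let $n=\lceil1/h\rceil$. Consider any $2n+1$ consecutive steps, numbered $k=0,\dots,2n$ in this part of the proof, and put $\delta=h\sum_{k=0}^{2n}\|B_k\|^2$. We claim that there is $\delta_0=\delta_0(\Gamma)>0$ with

$$\delta\le\delta_0\quad\Longrightarrow\quad H_{2n+1}\le C\delta.\tag{A.9}$$

We have $\eta_{k+1}=(I+D_k)_\#\eta_k$, where $I+D_k=(I-hP_{k+1})^{-1}(I-h^2G_k)$. Since $hG_k=P_k-B_{k+1}$,

$$\|D_k\|\le Ch(\|B_k\|+\|B_{k+1}\|),\qquad\sum_{k<2n}\|D_k\|\le C\sqrt\delta.$$

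Let $j$ minimize $\mathcal E(\eta_j)$ over $0\le j\le2n$, and let $U$ be the direction of Proposition A.2 at $\eta_j$. For a small $\tau>0$, put $\nu=(I+\tau U)_\#\eta_j$. The constants below do not depend on $\tau$ or $\delta_0$, provided both are sufficiently small in terms of $\Gamma$.

Define $V_k$ by $V_j=\tau U$ and $(I+V_{k+1})(I+D_k)=I+V_k$. Then $(I+V_k)_\#\eta_k=\nu$ for all $k$, and by (2),

$$\|V_k\|\le\zeta:=C\big(\tau\bar{\mathcal E}(\eta_j)^{1/2}+\sqrt\delta\big)\le r_0,\qquad\|V_{k+1}-V_k\|\le C\|D_k\|.$$

Combining (A.1) and (A.2) at $\eta_k$ with $\mathcal E(\nu)\le\mathcal E(\eta_j)-\tau\bar{\mathcal E}(\eta_j)$ gives

$$\mathcal E(\eta_k)-\mathcal E(\eta_j)+\tau\bar{\mathcal E}(\eta_j)\le-\langle G_k,V_k\rangle+\Gamma\zeta^2.\tag{A.10}$$

We average (A.10) with the weights $w_k=\min\{k,2n-k\}/n^2$. They sum to one, vanish at both ends, and satisfy $w_k\le h$ and $|w_k-w_{k-1}|\le h^2$. Insert

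$$-G_k=h^{-1}(B_{k+1}-B_k)+B_k-N(B_k).$$

By summation by parts, the first term contributes

$$\frac1h\sum_{k=1}^{2n}\langle B_k,w_{k-1}V_{k-1}-w_kV_k\rangle\le\sum_{k=1}^{2n}\|B_k\|\big(h\zeta+C\|D_{k-1}\|\big)\le C(\zeta\sqrt\delta+\delta).$$

The other two terms contribute at most $C\zeta\sqrt\delta$. Therefore

$$\sum_kw_k\big(\mathcal E(\eta_k)-\mathcal E(\eta_j)\big)+\tau\bar{\mathcal E}(\eta_j)\le C_1\big(\tau^2\bar{\mathcal E}(\eta_j)+\delta\big)$$

with $C_1=C_1(\Gamma)$. The sum is nonnegative by the choice of $j$.

Now fix $\tau\le1/(2C_1)$, and then $\delta_0<\tau/(2C_1)$. We obtain $\bar{\mathcal E}(\eta_j)\le2C_1\delta/\tau<1$. Hence $\mathcal E(\eta_j)\le C\delta$, and so $\sum_kw_k\mathcal E(\eta_k)\le C\delta$. By (A.7) and (A.8),

$$H_{2n+1}\le\sum_kw_kH_{k+1}\le\sum_kw_k\big(\mathcal E(\eta_k)+\tfrac12\|B_{k+1}\|^2\big)\le C\delta,$$

which proves (A.9).

**3. Decay.** From (A.8) and (A.9), for every $k$,

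$$H_k\ge H_{k+2n+1}+c\min\{1,H_{k+2n+1}\}.$$

Whichever term attains the minimum, $He^H$ shrinks by a factor of at least $1+c$ over these steps. Since $H_k$ is nonincreasing and $(2n+1)h\le5$, this proves (A.5).

**4. The flow.** The function $(\rho,U)\mapsto\mathcal E((I+U)_\#\rho)$ is smooth, so by compactness (A.4) holds for some finite $\hat L$. The update map of Algorithm 1 is smooth in $(\mu,\Sigma,B,h)$ near $h=0$. At $h=0$ it is the identity, and its $h$-derivative is the right-hand side of (3). It is thus a consistent one-step method, and its iterates converge to the flow on bounded time intervals as $h\to0$. The constants in (A.5) do not depend on $\hat L$, so (A.6) follows. ∎

Let $R_t(x)=\mu_t+M_t(x-b)$, with $M_t\succ0$ and $M_tQM_t=\Sigma_t$, be the optimal transport map from $\rho^*$ to $\rho_t$. Dropping the time index, set

$$Z=R-I,\qquad U=I-R^{-1},\qquad z=\Pi Z,\qquad v=\langle B,U\rangle.$$

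**Proposition A.4 (Uniform local estimates).** Whenever $H\le1$ along the flow, $\|Z\|+\|U\|=O(H^{1/2})$ and

$$\dot z=B+O(H),\qquad v=\langle B,z\rangle+O(H^{3/2}),\qquad\dot v=-v+\|B\|^2-\langle G,U\rangle+O(H^{3/2}),\tag{A.11}$$

$$\mathcal E\ge\tfrac m2\|z\|^2-CH^{3/2},\qquad\langle G,U\rangle\ge\mathcal E+\tfrac m2\|z\|^2-CH^{3/2}.\tag{A.12}$$

For a Gaussian target, $\langle G,U\rangle=2\mathcal E+O(H^{3/2})$.

*Proof.* **1. Potential energy.** Apply (A.2) at $\rho^*$ with $Z$, and at $\rho$ with $-U$. Since $U(R(x))=Z(x)$,

$$\mathcal E\ge\psi(M)+\tfrac12\int Z^T\Lambda Z\,d\rho^*,\qquad\langle G,U\rangle\ge\mathcal E+\psi(M^{-1})+\tfrac12\int Z^T\Lambda Z\,d\rho^*,$$

with equalities for Gaussian targets. The first inequality gives $cI\preceq M\preceq CI$ and $\|M-I\|_F^2+|\mu-b|^2\le CH$. This bounds $Z$ and $U=R^{-1}Z$.

Expanding in the eigenvalues of $M$, both $\psi(M)$ and $\psi(M^{-1})$ equal $\frac12\operatorname{tr}(Z'^2)+O(H^{3/2})$. Together with $\mathfrak q(Z)\ge m\|z\|^2$, this proves (A.12) and the last claim.

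**2. The derivative of the transport map.** Put $D=\dot RR^{-1}\in\mathcal A$. Then $D(\mu)=\dot\mu$ and $D'\Sigma+\Sigma D'^T=\dot\Sigma$, so $D-B\in\mathcal V_\rho$. By Lemma 2.1, $\langle B,D\rangle=\|B\|^2$.

To bound $D$, set

$$X=M^{-1/2}\dot MM^{-1/2},\qquad S=M^{1/2}QM^{1/2},\qquad E=M^{-1/2}B'M^{1/2}.$$

The equation for $\dot\Sigma$ becomes $XS+SX=ES+SE^T$. In an orthonormal eigenbasis of $S$, with eigenvalues $s_i>0$,

$$X_{ij}=\frac{s_jE_{ij}+s_iE_{ji}}{s_i+s_j}.$$

This is a convex combination, so $\|X\|_F^2\le2\|E\|_F^2$ regardless of $Q$. Since also $D(\mu)=B(\mu)$ and $|\mu|\le C$, we conclude that $\|D\|\le C\|B\|$.

**3. The identities.** We have $\dot U=D-UD$, hence $\langle B,\dot U\rangle=\|B\|^2+O(H^{3/2})$. With (3) and $N(B)=O(H)$, this gives the formula for $\dot v$.

Next, $\mathcal V_\rho=R\mathcal V_{\rho^*}R^{-1}$, and conjugation by $R^{\pm1}$ differs from the identity of $\mathcal A$ by $O(H^{1/2})$ in operator norm. Therefore $D-B\in\mathcal V_\rho$ implies $\Pi(D-B)=O(H)$, and $B\perp\mathcal V_\rho$ implies $B-\Pi B=O(H)$. The remaining two identities follow from $\dot Z=D+DZ$ and $U=Z-UZ$. ∎

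## B Proofs and Calculations

### B.1 Proof of Lemma 2.1

Let $B_t$ be any continuous curve of affine fields, with flow $g_t$. For this $B$, the two transport equations in (1) have the unique solution

$$\rho_t=(g_t)_\#\rho_0,\qquad\Phi_t(g_tx)=-\int_0^te^{-\alpha(t-\tau)}(f+\log\rho_\tau)(g_\tau x)\,d\tau.$$

In particular, $\rho_t$ is Gaussian and satisfies the first two equations of (3). Differentiating in $x$ shows that $V_t(x)=(\nabla\Phi_t)(g_tx)$ grows at most exponentially and obeys

$$\dot V_t=-\alpha V_t-B_t'^TV_t-\nabla(f+\log\rho_t)(g_tx).$$

Put $\tilde B_t=\int K(\cdot,y)\nabla\Phi_t(y)\,d\rho_t(y)$. For every affine $U$, we have $\langle\tilde B_t,U\rangle=\int V_t(x)\cdot U(g_tx)\,d\rho_0(x)$. Differentiating in $t$ and integrating by parts gives

$$\tfrac d{dt}\langle\tilde B,U\rangle=-\alpha\langle\tilde B,U\rangle+\langle\tilde B,UB-BU\rangle-\langle G(\rho),U\rangle,\qquad\tilde B_0=0.$$

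This equation is linear in $\tilde B$. Hence $\tilde B=B$ if and only if $B$ solves (3) with $B_0=0$, so (1) and (3) are equivalent. In case (C), the conditions $\mu=0$ and $B(0)=0$ are preserved.

Since $\frac d{dt}\mathcal E(\rho)=\langle G,B\rangle$ and $N(B)\perp B$, we get $\dot H=-\alpha\|B\|^2$. The solution of the smooth system (3) thus stays in a compact set and is global. Finally, $J\in\mathcal V_\rho$ satisfies $\nabla\cdot(\rho J)=0$, so $\langle B,J\rangle=\int\nabla\Phi\cdot J\,d\rho=0$. ∎

### B.2 Proof of Lemma 3.1

In case (C), identify fields with matrices. For symmetric $U$,

$$\operatorname{tr}U^2\ge a\|U\|^2\ge a\|\Pi U\|^2,$$

which gives part 1.

For a Gaussian target, in an eigenbasis of $Q$ with eigenvalues $q_i$,

$$\mathfrak q(U)=\sum_{i,j}\Big(1+\tfrac12\big(\tfrac{q_i}{q_j}+\tfrac{q_j}{q_i}\big)\Big)U_{ij}^2\ge2\operatorname{tr}U^2.$$

Thus $m\ge2a$. If equality holds, a minimizer $U$ commutes with $Q$ and its range lies in $\ker(A-aI)$. This range contains an eigenvector of $Q$. Conversely, let $v$ be such an eigenvector, of unit length. Every $J\in\mathcal V_\pi$ has $JQ$ antisymmetric, so $v^TJv=0$. Hence $U=vv^T$ is orthogonal to $\mathcal V_\pi$, and $\mathfrak q(U)=2=2a\|U\|^2$.

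In case (N), for symmetric $U'$ put $x=\|U'A^{-1/2}\|_F$ and $y=|U(b)|$. Then

$$\mathfrak q(U)\ge ax^2+y^2/\|\Lambda^{-1}\|_{\rm op},\qquad\|U\|^2\le x^2+\big(y+x\sqrt{b^TAb}\big)^2.$$

The Cauchy–Schwarz inequality gives $\|U\|^2\le(K(b,b)/a+\|\Lambda^{-1}\|_{\rm op})\,\mathfrak q(U)$. ∎

### B.3 Proof of Theorem 3.1

Let $\alpha=1$. Let $s\in(0,1]$ be the exponent claimed in the respective part, and put $\gamma=1-s/2$. From $s\le r(1,m)$ we get $\gamma\ge\frac12$ and $\gamma(1-\gamma)\le m$. In part 2 we also have $\gamma\ge\frac23$.

**1. Reduction.** By (A.6), $H_{t_0}\le1$ for some $t_0\le C(1+H_0)$. As $H$ is nonincreasing and $e^{st_0}\le Ce^{CH_0}$, it suffices to prove the bounds from time $t_0$ on. We move the time origin to $t_0$. Then $H_0\le1$, and $H_t\le Ce^{-ct}$ by (A.6). The rest of the proof does not use $B_0=0$.

**2. Lyapunov function.** Define

$$\mathcal L=H+\gamma v+\tfrac12\gamma(2\gamma-1)\|z\|^2,\qquad F=\mathcal E-\tfrac12\gamma(1-\gamma)\|z\|^2.$$

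By (A.12), $F\ge-CH^{3/2}$. By (A.11),

$$\mathcal L=\tfrac12\|B+\gamma z\|^2+F+O(H^{3/2}).\tag{B.1}$$

Compute $\dot{\mathcal L}+s\mathcal L$ from $\dot H=-\|B\|^2$ and (A.11). The coefficient of $\|B\|^2$ is $-1+\gamma+s/2=0$, and that of $v$ is $-\gamma+\gamma(2\gamma-1)+s\gamma=0$. What remains is

$$\dot{\mathcal L}+s\mathcal L=\gamma\big(2\mathcal E-\langle G,U\rangle\big)-(4\gamma-2)F+O(H^{3/2}).$$

In part 1, the bracket is $O(H^{3/2})$ and $4\gamma-2\ge0$. In part 2, (A.12) bounds the bracket by $F+CH^{3/2}$, so the right-hand side is at most $(2-3\gamma)F+CH^{3/2}$, where $2-3\gamma\le0$. In both cases,

$$\dot{\mathcal L}+s\mathcal L\le CH^{3/2}.\tag{B.2}$$

**3. From $\mathcal L$ to $H$.** The function $\mathcal L$ need not dominate $H$, so one more integration is needed. Put

$$\mathcal J(t)=H_0+\int_0^te^{s\tau}H_\tau^{3/2}\,d\tau.$$

Since $H$ is nonincreasing and $s,H_0\le1$, we have $H_t^2\le H_t^{3/2}\le e^{-st}\mathcal J(t)$. Integrating (B.2) gives $\mathcal L\le Ce^{-st}\mathcal J$. By (B.1) and the lower bound on $F$,

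$$\|B+\gamma z\|^2+|F|\le Ce^{-st}\mathcal J.$$

By (A.11), $\|\dot z+\gamma z\|\le Ce^{-st/2}\mathcal J^{1/2}$. As $\mathcal J$ is nondecreasing and $\gamma-s/2=2\gamma-1\ge0$, variation of constants yields

$$\|z_t\|\le C\vartheta(t)e^{-st/2}\mathcal J(t)^{1/2},\qquad\vartheta(t):=1+\int_0^te^{-(2\gamma-1)\tau}\,d\tau.$$

Consequently,

$$H\le F+C\big(\|B+\gamma z\|^2+\|z\|^2\big)\le C\vartheta^2e^{-st}\mathcal J.$$

It follows that $\dot{\mathcal J}=e^{st}H^{3/2}\le C\vartheta^2H^{1/2}\mathcal J$. Since $\vartheta\le1+t$, step 1 gives $\int_0^\infty\vartheta^2H^{1/2}\,dt\le C$. Grönwall's inequality now yields $\mathcal J\le CH_0$, and hence

$$H_t\le CH_0\,\vartheta(t)^2e^{-st}.$$

This proves part 1. In part 2, $2\gamma-1\ge\frac13$, so $\vartheta\le4$. ∎

### B.4 Proof of Theorem 3.2

Theorem 3.1 and Lemma 3.1 show that the exponents are at least those in the table, since $r$ is nondecreasing in $m$. We prove the reverse inequalities.

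**1. Gaussian targets.** Equality in (A.2) gives $\mathcal E((I+U)_\#\pi)=\frac12\mathfrak q(U)+O(\|U\|^3)$. Thus $\mathfrak q$ is the Hessian of $\mathcal E$ at its critical point $\pi$, on the tangent space $\mathcal A/\mathcal V_\pi\cong\mathcal V_\pi^\perp$. The associated self-adjoint operator $\mathcal S$ has smallest eigenvalue $m$, and the linearization of (3) is $\ddot z+\alpha\dot z+\mathcal Sz=0$.

Take $\rho_0=(I+\epsilon z_0)_\#\pi$, where $z_0$ is an eigenvector for $m$. By differentiable dependence on the initial data, for each fixed $t$,

$$\lim_{\epsilon\to0}\frac{H_t}{H_0}=y(t)^2+\frac{\dot y(t)^2}m,\qquad\ddot y+\alpha\dot y+my=0,\quad y(0)=1,\ \dot y(0)=0.$$

This limit is at least a positive multiple of $e^{-r(\alpha,m)t}$, which proves the first row. For $\alpha=2\sqrt m$ we have $y(t)^2=(1+\alpha t/2)^2e^{-\alpha t}$, so the quadratic factor is necessary. The second row follows by taking $Q=I$.

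**2. Even log-concave targets.** Choose orthonormal coordinates in which $A$ is diagonal and $A_{11}=a$. For $p>1$, let

$$f(x)=|x_1|^p+\tfrac12\sum_{i\ge2}x_i^2.$$

Then $Q$ is diagonal and $p\int|x_1|^p\,d\rho^*=1$. Consider the covariances obtained from $Q$ by multiplying $Q_{11}$ by $e^{2u}$, together with $B=\dot u\,e_1e_1^T$. This family is invariant under (3), with $N(B)=0$, and the flow becomes

$$\ddot u+\alpha\dot u+a(e^{pu}-1)=0,\qquad H=\frac{\dot u^2}{2a}+\phi_p(u),\qquad\phi_p(u)=\frac{e^{pu}-1}p-u.\tag{B.3}$$

As in step 1, the exponent of the class is at most $r(\alpha,pa)$. Letting $p\downarrow1$ gives the bound $r(\alpha,a)$.

Now take $p\ge2$ and $u(0)=-1$, so that $\frac12\le H_0\le1$. From $H\le1$ we get $-2\le u\le\sqrt{2/p}$ and $|\dot u|\le\sqrt{2a}$. Integrating (B.3) then shows that, for fixed $t$, the integral $\int_0^te^{pu}\,d\tau$ is bounded uniformly in $p$. For

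$$\mathcal L=H+\frac{2\alpha}{3a}u\dot u+\frac{\alpha^2}{9a}u^2,$$

direct differentiation gives

$$\dot{\mathcal L}+\frac{2\alpha}3\mathcal L=\frac{2\alpha}3\Big(\frac{e^{pu}-1}p-ue^{pu}+\frac{\alpha^2u^2}{9a}\Big)\ge-\frac{2\alpha}3\Big(\frac1p+\sqrt{\frac2p}\,e^{pu}\Big).$$

Since $\mathcal L_0\ge\frac12$, we obtain $\liminf_{p\to\infty}\mathcal L_t\ge\frac12e^{-2\alpha t/3}$ for every $t$. For $u\ge-2$ we have $\phi_p(u)\ge\phi_1(u)\ge e^{-2}u^2/2$. Hence $\mathcal L\le CH$ with $C$ independent of $p$ and $t$, and the exponent of the class is at most $2\alpha/3$.

**3. The maximizers.** The function $r(\cdot,m)$ increases strictly up to $2\sqrt m$ and decreases strictly afterwards. Its decreasing branch for $m=a$ meets $2\alpha/3$ at $\alpha=\sqrt{9a/2}$. This gives the last two columns.

**4. Dependence on $H_0$.** For $p=2$ the target is Gaussian, and (B.3) implies $\dot u\le a/\alpha$. If $u(0)\le0$, then $H_0\le-u(0)$, so

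$$H_t\ge-u(t)-\tfrac12\ge H_0-\tfrac12-at/\alpha.$$

Thus $H_t\ge\frac12$ at time $t=\alpha(H_0-1)/a$, which forces a prefactor exponential in $H_0$. ∎

### B.5 Proof of Theorem 4.1

Let $\alpha=1$. Testing $G(\rho^*)=0$ against the field $x-b$ gives

$$d=\int(\nabla f(x)-\nabla f(b))\cdot(x-b)\,d\rho^*\le\ell\operatorname{tr}Q,$$

so $L\ge1/\Gamma$. Suppose that $\mathcal E(\rho)\le2H_0$. By (A.3) and $\psi(x)\ge x/2-1$,

$$\|\Sigma\|_{\rm op}\le C(1+H_0)^2\lambda_{\max}(Q),\qquad|\mu|^2\le C(1+H_0).$$

Therefore

$$\ell\int|U|^2\,d\rho=\ell\operatorname{tr}(U'\Sigma U'^T)+\ell|U(\mu)|^2\le C(1+H_0)^2L\|U\|^2,$$

where $U(\mu)=0$ in case (C). By Proposition A.1 and (A.1), condition (A.4) holds with $\hat L=C(1+H_0)^2L$. The first claim is then (A.5).

With the largest permitted step size, $H_k\le1$ after $C\sqrt L(1+H_0)^2$ iterations. After a restart with $h=c/(2\sqrt L)$, another $C\sqrt L(1+\log(1/\varepsilon))$ iterations suffice. ∎

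### B.6 Proof of Theorem 4.2

Identify linear fields with matrices, and put

$$Y=\frac{Q^{-1/2}\Sigma Q^{-1/2}-I}{\sqrt2},\qquad\tilde B=Q^{-1/2}BQ^{1/2},\qquad\mathcal TB=\frac{\tilde B+\tilde B^T}{\sqrt2}.$$

The map $\mathcal T$ sends $\mathcal A$ onto the symmetric matrices, equipped with the Frobenius product. The definition of $G$ gives exactly $G(\rho)=\mathcal T^*Y=\sqrt2\,Q^{-1/2}YQ^{1/2}A$. Thus (5) reads

$$I+\sqrt2\,Y_+=(I+h\tilde B)(I+\sqrt2\,Y)(I+h\tilde B)^T,\qquad B_+=\beta B+hN(B)-h\mathcal T^*Y_+.\tag{B.4}$$

By the singular value decomposition of $\mathcal T$, the linearization $J$ of (B.4) splits orthogonally into multiplication by $\beta$ on $\ker\mathcal T$ and the blocks

$$\begin{pmatrix}1&h\sqrt\lambda\\-h\sqrt\lambda&\beta-h^2\lambda\end{pmatrix},$$

where $\lambda$ runs through the eigenvalues of $\mathcal T\mathcal T^*$. Their characteristic polynomials are $x^2-(1+\beta-h^2\lambda)x+\beta$.

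**1. The optimal kernel.** Work in an orthonormal eigenbasis of $Q$. The Rayleigh quotient $\|\mathcal T^*Y\|^2/\|Y\|_F^2$ equals

$$2A_{ii}\ \text{ at }Y=e_ie_i^T,\qquad\frac{q_i}{q_j}A_{ii}+\frac{q_j}{q_i}A_{jj}\ \text{ at }Y=e_ie_j^T+e_je_i^T.$$

Hence the extreme eigenvalues satisfy $\lambda_-\le2\min_iA_{ii}$ and $\lambda_+\ge2\chi(\kappa(Q))\min_iA_{ii}$, whether or not $A$ commutes with $Q$.

The rest is Polyak's tuning [4]. Suppose that the spectral radius of $J$ is at most $w\in(0,1)$. Then $|\beta|\le w^2$, and each characteristic polynomial is nonnegative at $\pm w$. This gives

$$(1-w)^2\le(1-w)(1-\beta/w)\le h^2\lambda\le(1+w)(1+\beta/w)\le(1+w)^2.$$

Therefore $\sqrt{\chi(\kappa(Q))}\le(1+w)/(1-w)$, that is, $w\ge\omega(\kappa(Q))$.

For $A=\theta I$, the test matrices above form an eigenbasis, so $\lambda\in[2\theta,2\theta\chi(\kappa)]$ for every $\kappa\ge\kappa(Q)$. The formulas for $h$ and $\beta$ in part 2 give $h^2\lambda\in[(1-\omega)^2,(1+\omega)^2]$. Both eigenvalues of every block then have modulus $\omega$. The choice $\kappa=\kappa(Q)$ attains the lower bound.

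**2. The nonlinear scheme.** For $\kappa\ge2$ we have $\omega\ge1/20$ and $1-\omega\ge\kappa^{-1/2}$. The entries of the blocks are bounded by an absolute constant, so their Schur forms give $\|J^k\|\le C_0(1+k)\omega^k$ with $C_0$ absolute. The choice of $h$ also gives

$$h\|\tilde B\|_F\le h\sqrt{\kappa\theta}\,\|B\|\le2\|B\|,\qquad h\|\mathcal T\|\le2,\qquad h\|N(B)\|\le2\|B\|^2.$$

Write $\xi=(Y,B)$ and $|\xi|^2=\|Y\|_F^2+\|B\|^2$. Then (B.4) takes the form $\xi_{k+1}=J\xi_k+O(|\xi_k|^2)$ for $|\xi_k|\le\frac12$, with an absolute constant.

Let $|\xi_0|\le c\kappa^{-3/2}$, and suppose that $|\xi_i|\le2C_0(1+i)\omega^i|\xi_0|$ for $i<k$. This bound is at most $\frac12$ for small $c$. Variation of constants gives

$$|\xi_k|\le C_0(1+k)\omega^k|\xi_0|\Big(1+C|\xi_0|\sum_{i\ge0}(1+i)^2\omega^{i-1}\Big).$$

The series is at most $C\kappa^{3/2}$, so the induction closes for small $c$. Finally, $H=\frac12\psi(I+\sqrt2\,Y)+\frac12\|B\|^2$ is comparable to $|\xi|^2$ when $|\xi|\le\frac12$ or $H\le1$. This proves part 2.

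**3. The iteration count.** By Theorem 4.1 with $\Gamma=8$, Algorithm 1 reaches $\mathcal E\le c\kappa^{-3}$ in $C\sqrt\kappa((1+H_0)^2+\log\kappa)$ iterations. We then start (5) with zero velocity and perform

$$k=\Big\lceil\frac{\log(1/\varepsilon)+2\log\log(1/\varepsilon)+C_2}{2\log(1/\omega)}\Big\rceil$$

steps. Since $\log(1/\omega)\ge\kappa^{-1/2}$, we have $(1+k)^2\le C\kappa(\log(1/\varepsilon)+C_2)^2$. Part 2 gives $H_k\le\varepsilon$ when the absolute constant $C_2$ is large enough. ∎
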